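# HOW OFTEN TO QUERY: MINIMAX-OPTIMAL QUADRATURE FOR DATASET AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data collected under mixtures of a learner and an expert form a quadrature rule for the path-average occupancy. The existing guarantee for Gauss–Legendre schedules uses $O(\tau\log(\tau/\delta))$ rounds to reach accuracy $\delta$, where $\tau$ is the effective horizon times the policy disagreement. We determine the minimax error up to universal constants, for every horizon distribution and every number of rounds. Gauss–Legendre attains it, and the lower bound holds even for schedules that know the environment and use signed weights. For discounted occupancies with $\tau\ge1$, the optimal number of rounds is
$$\frac{\log(1/\delta)+\frac12\log\log(1/\delta)+O(1)}{2\operatorname{arcosh}(1+1/\tau)},$$
which grows as $\sqrt\tau$. The same square-root law is optimal for stationary occupancies. We also find the exact worst-case orders of the random, Riemann, midpoint, trapezoid and Simpson schedules. The main step determines, within constant factors, how well a mixture of $n$ binomials can approximate a discrete uniform distribution.

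## 1 INTRODUCTION

Interactive imitation learning limits covariate shift by labelling states visited under mixtures of the learner and the expert (Ross et al., 2011). Anonymous (2027) observed that, along a fixed mixture path, a collection schedule is a quadrature rule for the average occupancy. Their Theorem 5 and Corollary 6 bound the errors of the classical rules. Those bounds leave open how the error really depends on the horizon, and whether another schedule could do substantially better than Gauss–Legendre.

We answer both questions by identifying the hardest environment. The mixing coefficient affects a trajectory only at steps where the two policies disagree. An environment that counts these steps, and how many of them followed the expert, retains all the information about the coefficient. Worst-case schedule design therefore reduces to approximation by binomial mixtures. We show that the best approximation error equals a Chernoff bound up to universal constants, with no polynomial prefactor.

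**Contributions.** We give an exact formula for the worst-case error of every schedule (Proposition 1) and solve the resulting approximation problem up to constants (Theorem 2). This yields our main result, the minimax optimality of Gauss–Legendre (Theorem 3). We then derive explicit horizon dependence (Corollary 4), treat stationary paths (Theorem 5), and give the exact order of every rule in the earlier hierarchy (Theorem 6 and Table 1).

## 2 Related Work

**Interactive imitation learning.** The model, the uniform path average and the quadrature interpretation are due to Anonymous (2027). They use a resolvent expansion to obtain analyticity within distance of order $1/\tau$ of the path. Separating steps of agreement and disagreement is a standard coupling idea, used for policy mixtures by Kakade & Langford (2002).

**Quadrature of analytic functions.** Geometric convergence on Bernstein ellipses is classical (Trefethen, 2008). Petras (1995) obtained Gauss–Legendre constants that remain bounded as the ellipse shrinks. Our Lemma 1 is a bound of this known kind, proved here for completeness. Bakhvalov (1967), Petras (1998) and Moczurad et al. (2014) give lower bounds for arbitrary rules on bounded analytic functions. These do not apply directly here, since such a function need not arise from an occupancy path. Square-root savings in polynomial degree go back at least to Newman & Rivlin (1976).

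**Approximation by finite mixtures.** Ma et al. (2024) use the low rank of moment matrices to find, within constant factors, the number of components needed to approximate Gaussian mixtures. The closest result to Theorem 2 is by Favano et al. (2026), who adapt that method to prove a $\chi^2$ lower bound for binomial mixtures with an arcsine target. Our dimension count is a dual form of their rank argument. We obtain a lower bound in total variation and match the error itself within a constant factor. Bounding Bernstein coefficients through a generating function on a circle follows Vinayak et al. (2019). Related coefficient bounds for threshold approximants appear in Zhang & Amini (2026) and arXiv:2612.48663.

## 3 Worst-Case Coverage Along a Policy Path

An *instance* is a finite Markov decision process (MDP) with initial law $\mu_0$, a learner $\hat\pi_0$ and an expert $\pi^\star$. Fix $\varepsilon\in(0,1]$ and assume
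$$\max_s d_{\rm TV}\big(\hat\pi_0(\cdot\mid s),\pi^\star(\cdot\mid s)\big)\le\varepsilon .$$
The per-step mixture $(1-\alpha)\hat\pi_0+\alpha\pi^\star$ has transition matrix $P_\alpha=(1-\alpha)P_0+\alpha P_1$.

Let $T$ be a random time in $\{0,1,\dots\}$, independent of the trajectory, and let $\rho_\alpha$ be the law of the state at time $T$. Two choices are standard.

- The *discounted* occupancy has $\Pr(T=j)=(1-\gamma)\gamma^j$. We set $\tau:=\gamma\varepsilon/(1-\gamma)$.
- The *truncated* occupancy has $T$ uniform on $\{0,\dots,H-1\}$. We set $\tau:=(H-1)\varepsilon$.

An *$n$-node design* is a measure $\nu=\sum_{i=1}^nw_i\delta_{\alpha_i}$ with $\alpha_i\in[0,1]$. We allow arbitrary real weights, which strengthens the lower bounds. Write $\nu f=\int f\,d\nu$, and let $\lambda$ be uniform on $[0,1]$. The coverage error, its worst case and its minimax value are
$$\mathcal E(\nu):=\frac12\Big\|\sum_iw_i\rho_{\alpha_i}-\int_0^1\rho_\alpha\,d\alpha\Big\|_1,\qquad \mathcal W(\nu):=\sup_{\text{instances}}\mathcal E(\nu),\qquad \mathcal W_n^\star:=\inf_\nu\mathcal W(\nu).$$
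The supremum keeps $\varepsilon$ and the law of $T$ fixed, and the infimum is over $n$-node designs. Let $n^\star(\delta)$ be the least $n\ge1$ with $\mathcal W_n^\star\le\delta$, and let $\nu_n^{\rm GL}$ be the Gauss–Legendre design.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. The notation $A\asymp B$ means $cB\le A\le CB$.

## 4 Dataset Aggregation as Binomial Approximation

Let $b_{m,k}(\alpha):=\binom mk\alpha^k(1-\alpha)^{m-k}$, so that $\lambda b_{m,k}=1/(m+1)$. Define
$$e_m(\nu):=\frac12\sum_{k=0}^m\big|(\nu-\lambda)b_{m,k}\big|.$$
For a probability measure $\nu$, this is the total variation distance between a binomial mixture and the uniform law on $\{0,\dots,m\}$. Given $T$, let $N\sim{\rm Bin}(T,\varepsilon)$.

The *counting instance of depth $R$* has states $(m,k)$ with $0\le k\le m\le R$, and an absorbing sink. It starts at $(0,0)$. Its three actions add $(0,0)$, $(1,0)$ or $(1,1)$ to the state, and any move beyond depth $R$ leads to the sink. Both policies play the first action with probability $1-\varepsilon$. Otherwise the learner plays the second and the expert the third.

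**Proposition 1 (Exact worst-case error).** *Every design satisfies $\mathcal W(\nu)=\mathbb E\,e_N(\nu)$. On the counting instance of depth $R$, $\mathcal E(\nu)\ge\mathbb E[e_N(\nu)\mathbf 1\{N\le R\}]$.*

Let $\operatorname{kl}(t,v)$ be the Kullback–Leibler divergence between Bernoulli laws with means $(1+t)/2$ and $(1+v)/2$. For $n\ge1$, put
$$\phi(m,n):=\begin{cases}\exp\{-m\operatorname{kl}(2n/m,0)\},&m\ge2n,\\0,&m<2n.\end{cases}$$

**Theorem 2 (Best approximation by $n$ binomials).** *For all $m\ge0$, $n\ge1$ and every $n$-node design $\nu$,*
$$e_m(\nu)\ge c\,\phi(m,n),\qquad e_m(\nu_n^{\rm GL})\le2\,\phi(m,n).$$
*Both bounds also hold with $\lambda$ replaced by the arcsine law and Gauss–Legendre by Gauss–Chebyshev.*

For the arcsine target, Favano et al. (2026, Theorem 1) prove
$$\chi^2\ge\frac{L-n}{2L}\prod_{j=1}^{2L-2}\frac{m-j+1}{m+j},\qquad n<L\le\frac{m+2}2.$$
When $n=\lfloor m/4\rfloor$, the best choice of $L$ gives order $\phi(m,n)^2/m$. Since $\chi^2\ge4d_{\rm TV}^2$, Theorem 2 improves this by a factor of order $m$.

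## 5 What the Best Schedule Achieves

We begin with the optimal design, then turn to stationary paths and the remaining classical rules.

### 5.1 Minimax rates

**Theorem 3 (Minimax optimality of Gauss–Legendre).** *For every law of $T$, every $\varepsilon\in(0,1]$ and every $n\ge1$,*
$$c\,\mathbb E\,\phi(N,n)\le\mathcal W_n^\star\le\mathcal W(\nu_n^{\rm GL})\le2\,\mathbb E\,\phi(N,n).$$
*Moreover, on one sufficiently deep counting instance, all $n$-node designs have $\mathcal E(\nu)\ge c\,\mathbb E\,\phi(N,n)$.*

The last assertion covers designs chosen randomly, adaptively, or with full knowledge of the MDP. Gauss–Legendre uses no knowledge of the MDP, the horizon or $\varepsilon$.

**Corollary 4 (Sharp horizon dependence).** *(i) For the discounted path with $\tau\ge1$, let $\sigma_\tau:=\operatorname{arcosh}(1+1/\tau)$. Then*
$$\mathcal W_n^\star\asymp\mathcal W(\nu_n^{\rm GL})\asymp(1+n\sigma_\tau)^{1/2}e^{-2n\sigma_\tau}.$$
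*Uniformly over $\tau\ge1$ and $0<\delta\le1/3$,*
$$n^\star(\delta)=\frac{\log(1/\delta)+\frac12\log\log(1/\delta)+O(1)}{2\sigma_\tau}.$$
*(ii) For the truncated path with $\tau\ge16$ and $n\le\tau/8$,*
$$c\,e^{-16n^2/\tau}\le\mathcal W_n^\star\le\mathcal W(\nu_n^{\rm GL})\le2e^{-n^2/\tau}.$$

For large $\tau$ and small $\delta$, the discounted count is asymptotic to $\sqrt{\tau/8}\,\log(1/\delta)$. The earlier sufficient count was $(\frac12+\tau)\log(4(1+2\tau)/\delta)$. In the range of (ii), a hard horizon needs only order $\sqrt{\tau\log(1/\delta)}$ rounds.

### 5.2 Stationary paths

Suppose every $P_\alpha$ has a unique stationary law, and take this law as $\rho_\alpha$. Then $A_\alpha:=I-P_\alpha^\top+\mathbf 1\mathbf 1^\top$ is invertible (Anonymous, 2027, Lemma 3). We use the same condition number as that paper, $M_\infty:=\sup_\alpha\|A_\alpha^{-1}\|_{1\to1}$.

**Theorem 5 (Square-root law for stationary occupancies).** *Let $\tau:=\kappa\varepsilon$. Every instance with $M_\infty\le\kappa$ satisfies*
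$$\mathcal E(\nu_n^{\rm GL})\le8\exp\Big\{-n\operatorname{arcosh}\Big(1+\frac1{32\tau}\Big)\Big\}.$$
*If $\tau\ge6$, then for each $n$ there is such an instance on which all $n$-node designs have $\mathcal E(\nu)\ge c\,e^{-7n/\sqrt\tau}$.*

For $\tau\ge6$ and $\delta$ below a universal constant, order $\sqrt\tau\log(1/\delta)$ rounds are therefore necessary and sufficient. Neither aperiodicity nor reversibility is required.

### 5.3 The sharp approximation hierarchy

**Theorem 6 (Exact orders of the classical schedules).** *For the discounted path with $\tau\ge1$, the last column of Table 1 gives $\mathcal W(\nu)$ up to universal constants. For random-uniform nodes it gives $\mathbb E\,\mathcal W(\nu)$.*

Table 1: **Coverage error with $n$ nodes.** Universal constants are omitted, and $d$ is the number of states.

| Schedule | Upper bound of Anonymous (2027) | Exact worst-case order |
|---|---|---|
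| Random-uniform | $\sqrt{d/n}$ | $\min\{1,\ \tau^{1/4}/\sqrt n\}$ |
| Endpoint Riemann | $\tau/n$ | $\min\{1,\ 1/n+\tau/n^2\}$ |
| Midpoint; trapezoid ($n\ge2$) | $\tau^2/n^2$ | $\min\{1,\ \tau/n^2\}$ |
| Simpson ($n\ge3$ odd) | $\tau^4/n^4$ | $\min\{1,\ \tau/n^2,\ \tau^3/n^4\}$ |
| Gauss–Legendre | $\tau(1+\frac1{2\tau})^{-2n}$ | $(1+n\sigma_\tau)^{1/2}e^{-2n\sigma_\tau}$ |

All these rules begin to converge at $n\asymp\sqrt\tau$. For $\sqrt\tau\le n\le\tau$, the four equispaced rules have the same order of error. Their classical ranking appears only beyond $n\asymp\tau$.

## 6 Conclusion and Limitations

Along a fixed expert–learner path, no schedule improves the worst-case error of Gauss–Legendre by more than a universal factor, whatever the horizon distribution. The required number of rounds grows with the square root of the effective horizon.

The lower-bound constant is very small, and we have not optimised it. The hard instances grow with the horizon and with $n$, so a fixed small state space may allow faster rates. In the stationary case we match the number of rounds up to constants, but not the error itself. All results concern population occupancies on a fixed path. They do not bound the return of a retrained learner.

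## A Proofs and Technical Details

After fixing conventions, we prove the reduction and the upper bound. Sections A.4–A.6 contain the lower bound, and the remaining sections derive the explicit rates.

### A.1 Conventions

For a real polynomial $f=\sum_kf_kb_{m,k}$ of degree at most $m$, let $\|f\|_m:=\max_k|f_k|$. By duality,
$$2e_m(\nu)=\sup_{\|f\|_m\le1}|(\nu-\lambda)f|.\tag{1}$$
Degree elevation averages coefficients, so $\|f\|_{m+1}\le\|f\|_m$ and $e_m$ is non-decreasing in $m$. Differentiation gives $\|f'\|_{m-1}\le2m\|f\|_m$.

For $z\in\mathbb C$, write $2z-1=\cosh(\sigma+\mathrm i\theta)$ with $\sigma=\sigma(z)\ge0$. The level sets of $\sigma$ are the Bernstein ellipses of $[0,1]$, and
$$|z|+|1-z|=\cosh\sigma,\qquad|z|-|1-z|=\cos\theta,\qquad|f(z)|\le\|f\|_m\cosh^m\sigma.\tag{2}$$
The Chebyshev polynomials satisfy $|\mathrm T_j(2z-1)|\le e^{j\sigma}$ and $|\mathrm U_j(2z-1)|\le e^{j\sigma}\sum_{l=0}^je^{-2l\sigma}$.

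Let $1\le D\le m/2$, $t=2D/m$ and $v=\tanh\sigma$. Since $e^{\pm\sigma}/\cosh\sigma=1\pm v$,
$$\frac{e^{2D\sigma}}{\cosh^m\sigma}=(1+v)^{m(1+t)/2}(1-v)^{m(1-t)/2}=\frac{e^{-m\operatorname{kl}(t,v)}}{\phi(m,D)}.\tag{3}$$
Hence $\phi(m,n)=\inf_{\sigma>0}e^{-2n\sigma}\cosh^m\sigma$. This also holds for $m<2n$, where both sides vanish. Pinsker's inequality and ${\rm KL}\le\chi^2$ give
$$\tfrac12(t-v)^2\le\operatorname{kl}(t,v)\le\frac{(t-v)^2}{1-v^2}.\tag{4}$$

### A.2 Reduction to binomial mixtures

*Proof of Proposition 1.* Corresponding rows of $P_0$ and $P_1$ share mass at least $1-\varepsilon$. There are therefore stochastic matrices $K_*,K_0,K_1$ with
$$P_z=(1-\varepsilon)K_*+\varepsilon(1-z)K_0+\varepsilon zK_1.\tag{5}$$
Generate the trajectory from independent labels $*,0,1$ with probabilities $1-\varepsilon$, $\varepsilon(1-\alpha)$ and $\varepsilon\alpha$. Among the first $T$ labels, let $N$ count those other than $*$, and let $N_1$ count the ones.

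Then $\Pr(N=m,N_1=k)=\Pr(N=m)b_{m,k}(\alpha)$. Given this event, the joint law of $T$ and the first $T$ labels does not depend on $\alpha$. Thus
$$\rho_\alpha=\sum_{m,k}\Pr(N=m)\,b_{m,k}(\alpha)\,\mu_{m,k}$$
for probability vectors $\mu_{m,k}$ that do not depend on $\alpha$. The triangle inequality gives $\mathcal E(\nu)\le\mathbb E\,e_N(\nu)$.

On the counting instance, $\rho_\alpha(m,k)=\Pr(N=m)b_{m,k}(\alpha)$ for $m\le R$. Summing over these states gives the second claim. Letting $R\to\infty$ gives the first. □

### A.3 An ellipse bound with a uniform constant

**Lemma 1 (Positive rules).** *Let $\nu$ be a probability measure on $[0,1]$ that agrees with $\lambda$ on polynomials of degree below $2n$. If $f$ is holomorphic and bounded by $M$ on $\{\sigma(z)<a\}$, with $a>0$, then $|(\nu-\lambda)f|\le4Me^{-2na}$. The same holds with the arcsine law in place of $\lambda$.*

*Proof.* We may assume $e^{-2na}\le1/2$, since the error is at most $2M$. Lift measures symmetrically to the circle through $2\alpha-1=\cos\theta$, and let $\hat\nu(k)$ and $\hat\lambda(k)$ be their real Fourier coefficients. The lift of $\lambda$ has density $\frac\pi2|\sin\theta|$ against $d\theta/2\pi$, so $\sum_k\hat\lambda(k)^2=\pi^2/8$. For the arcsine law this sum is $1$.

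Put $r=e^{-2a}$ and $S=\sum_{k\ge2n}r^{k-2n}\hat\nu(k)^2$. We use the majorant argument (Montgomery, 1994, Chapter 7). The Poisson kernel $\mathsf P(\theta)=\sum_kr^{|k|}e^{\mathrm ik\theta}$ is positive, so
$$S\le\iint\mathsf P(\theta-\theta')e^{2n\mathrm i(\theta-\theta')}d\nu\,d\nu\le\iint\mathsf P(\theta-\theta')\,d\nu\,d\nu=\sum_kr^{|k|}\hat\nu(k)^2\le\frac{\pi^2}8+2r^{2n}S.$$
As $r^{2n}\le1/4$, we get $S\le\pi^2/4$. Also $\sum_{k\ge1}\hat\lambda(k)^2<0.12$.

The lift of $f$ has Fourier coefficients $c_k=c_{-k}$. Parseval's identity on ellipses approaching the boundary gives $\sum_k|c_k|^2e^{2ka}\le M^2$. By Cauchy–Schwarz,
$$|(\nu-\lambda)f|=2\Big|\sum_{k\ge2n}c_k\big(\hat\nu(k)-\hat\lambda(k)\big)\Big|\le2Me^{-2na}\Big(\frac\pi2+\sqrt{0.12}\Big)\le4Me^{-2na}.\qquad\square$$

### A.4 Bernstein coefficients from complex growth

By (1), a lower bound follows from a polynomial that vanishes at the nodes, has a large integral, and has small Bernstein coefficients. We estimate the coefficients by a contour integral. Its Jacobian has a singularity, which we cancel with a quadratic factor.

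For integers $1\le D\le m/2$ and $t=2D/m$, define
$$W(z):=\begin{cases}1-(1-t^2)(2z-1)^2,&m-2D\ge4,\\1,&m-2D\le3.\end{cases}$$
On $[0,1]$,
$$\max\{t^2,\,4\alpha(1-\alpha)\}\le W(\alpha)\le1.\tag{6}$$

**Lemma 2 (Coefficient bound).** *Let $F$ be a real polynomial of degree at most $2D$ such that*
$$|F(z)|\le Be^{2D\sigma}\ \text{ if }\tanh\sigma\ge t/2,\qquad|F(z)|\le B(1+mt^2)^{11}e^{2D\sigma}\ \text{ for all }z.\tag{7}$$
*Then $\|WF\|_m\le CB/\phi(m,D)$.*

*Proof.* Take $B=1$ and let $f=WF$, which has degree at most $m$. The coefficients $f_0=f(0)$ and $f_m=f(1)$ are bounded in modulus by $(1+mt^2)^{11}\le Ce^{mt^2/2}\le C/\phi(m,D)$, using (4). Now fix $0<k<m$ and set $p=k/m$.

*Fourier inversion.* Let $\chi=1-p+pe^{\mathrm i\psi}$ and $z=pe^{\mathrm i\psi}/\chi$, ignoring the possible single zero of $\chi$. Then
$$\chi^mf(z)=\sum_jf_jb_{m,j}(p)e^{\mathrm ij\psi}.$$
By (2), $\cosh\sigma=1/|\chi|$ and $\cos\theta=(2p-1)\cosh\sigma$.

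Define $\omega\in(0,\pi/2]$ by $\sin\omega=2\sqrt{p(1-p)}$. We have $b_{m,k}(p)\ge(8mp(1-p))^{-1/2}$ (Cover & Thomas, 2006, Lemma 17.5.1). Fourier inversion and conjugate symmetry give
$$|f_k|\le\frac{\sqrt{2m}\,\sin\omega}\pi\int_0^\pi\frac{|f(z)|}{\cosh^m\sigma}\,d\psi.\tag{8}$$

*Change of variables.* Write $v=\tanh\sigma=\sin\beta$ and $t=\sin\beta_0$, with both angles in $[0,\pi/2]$. Then $\cosh\sigma=1/\cos\beta$. From $|\chi|^2=1-\sin^2\omega\sin^2(\psi/2)$ we obtain
$$\sin\beta=\sin\omega\sin\frac\psi2,\qquad|\sin\theta|=\frac{\sqrt{\sin^2\omega-\sin^2\beta}}{\cos\beta},\qquad d\psi=\frac{2\,d\beta}{|\sin\theta|}.$$
Set
$$u=\sqrt m(\beta-\beta_0),\qquad u_0=\sqrt m(\omega-\beta_0),\qquad X=\sqrt m\cos\beta_0,\qquad J=\frac{\sin\omega}{|\sin\theta|},\qquad \Lambda=m\operatorname{kl}(t,v).$$
If $v<t/2$, then $u^2\ge mt^2/4$. So (7) implies $|F(z)|\le(1+4u^2)^{11}e^{2D\sigma}$ along the whole contour. By (3) and (8),
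$$\phi(m,D)\,|f_k|\le\int_{-\sqrt m\beta_0}^{u_0}(1+4u^2)^{11}\,|W(z)|\,J\,e^{-\Lambda}\,du.\tag{9}$$

The two Bernoulli laws in $\operatorname{kl}(t,v)$ have Hellinger affinity $\cos\frac{\beta-\beta_0}2$. Jensen's inequality therefore gives
$$\Lambda\ge-2m\log\cos\frac{\beta-\beta_0}2\ge\frac{u^2}4.\tag{10}$$
Since $\sin(\omega+\beta)\ge\sin\omega\cos\beta$,
$$J^2=\frac{\sin^2\omega\cos^2\beta}{\sin(\omega-\beta)\sin(\omega+\beta)}\le\frac{\cos\beta}{\sin(\omega-\beta)}\le\frac\pi2\cdot\frac{X+|u|}{u_0-u}.\tag{11}$$

*The integrand.* We claim that
$$|W(z)|\,J\,e^{-\Lambda}\le C(1+u^2)\big(1+|u_0-u|^{-1/2}\big)e^{-u^2/8}.\tag{12}$$
If $m-2D\le3$, then $W=1$ and $X^2=(m-2D)(1+t)\le6$, so (12) follows from (10) and (11).

Suppose $m-2D\ge4$, so that $X\ge2$. Put $Y=\cos\beta_0/\cos\beta$ and $\zeta=(2z-1)/\cosh\sigma=\cos\theta+\mathrm iv\sin\theta$. Then $W=1-Y^2\zeta^2$ and $|\zeta|\le1$. Moreover,
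$$|1-\zeta^2|=|\sin\theta|\,\big|(1+v^2)\sin\theta-2\mathrm iv\cos\theta\big|\le2|\sin\theta|,\qquad|1-Y^{-1}|\le\frac{|u|}X.$$
From $|W|\le|1-\zeta^2|+|1-Y^2|$ we get
$$|W|J\le2+Y(1+Y)\frac{|u|}XJ.\tag{13}$$
To control $Y$, let $y=(1-v)/(1-t)$, so that $Y^2\le2/y$. Write the divergence as a sum of two non-negative terms of the form $a\log(a/b)-a+b$, and keep one of them:
$$\frac\Lambda2\ge\frac{m(1-t)}4(y-1-\log y)\ge y-1-\log y\ge\log\frac1{ey}.$$
Thus $Y(1+Y)\le1+2Y^2\le Ce^{\Lambda/2}$. Substituting in (13) and using (10), (11) and $X\ge2$ proves (12).

Finally, insert (12) into (9). The integral is bounded uniformly in $u_0$: the singularity is integrable on $|u-u_0|\le1$, and the Gaussian factor controls the rest. □

### A.5 Polynomials vanishing at prescribed nodes

The factor $W$ can be small near the endpoints, so the test polynomial must keep some mass away from them. We enforce this by making a sparse set of Chebyshev coefficients vanish, which yields a discrete Poincaré inequality.

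**Lemma 3 (Test polynomial).** *Let $L\ge1$ be an integer and $D=n+5L$. For any set of at most $n$ nodes, there is a real polynomial $F$ of degree at most $2D$ that is non-negative on $[0,1]$, vanishes at the nodes, and satisfies*
$$\int_0^14\alpha(1-\alpha)F(\alpha)\,d\alpha\ge\frac3{16\pi},\qquad|F(z)|\le\frac{Ce^{2D\sigma}}L\sum_{i=0}^D\Big(1+\frac iL\Big)^{10}e^{-2i\sigma}.$$

*Proof.* Split $\{0,1,\dots\}$ into $L$ consecutive blocks starting at $g_k=\lceil kL/(L-k)\rceil$, for $0\le k<L$. The last block is infinite. For $i$ in block $k$, let $\ell_i=i-g_k+1$, and note that $1+i/L\ge L/(L-k)$. Then
$$\ell_i\le3(1+i/L)^2.\tag{14}$$
Indeed, for $k\le L-2$ we have $\ell_i\le g_{k+1}-g_k\le1+2L^2/(L-k)^2$. In the last block, $\ell_i\le L(1+i/L)\le(1+i/L)^2$.

Write a real polynomial of degree at most $D$ as
$$r(z)=a_D+2\sum_{i<D}a_i\mathrm T_{D-i}(2z-1),$$
with $a_i=0$ for $i<0$. Give these polynomials the Hilbert norm $\|r\|_*^2=\sum_{i=0}^D\ell_i^{-5}a_i^2$.

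Let $V$ consist of those $r$ that vanish at the nodes and have $a_{g_k-1}=\dots=a_{g_k-4}=0$ whenever $g_k\le D$. Then $\dim V\ge D+1-n-4(L-1)\ge L$.

For $r\in V$, put $\Delta_i=a_i-2a_{i-2}+a_{i-4}$. If $i\le D$ lies in block $k$, solving this recurrence from its zero initial values gives
$$a_i=\sum_{j\ge0:\ i-2j\ge g_k}(j+1)\Delta_{i-2j},\qquad\text{hence}\qquad a_i^2\le\ell_i^3\sum_{j=g_k}^i\Delta_j^2.$$
Summing within each block yields $\|r\|_*^2\le\frac{\pi^2}6\sum_{i=0}^D\Delta_i^2$.

With $2\alpha-1=\cos\theta$ and $0\le i\le D$, the Fourier coefficient of $4r\sin^2\theta$ at frequency $D+2-i$ is $-\Delta_i$. By Parseval's identity,
$$\int_0^14\alpha(1-\alpha)r^2\,d\alpha\ge\frac12\int_0^\pi r^2\sin^4\theta\,d\theta\ge\frac\pi{32}\sum_{i=0}^D\Delta_i^2\ge\frac3{16\pi}\|r\|_*^2.$$

Choose orthonormal $r_1,\dots,r_L\in V$ and set $F=L^{-1}\sum_lr_l^2$. The integral bound follows. Bessel's inequality for evaluation at $z$ gives
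$$\sum_l|r_l(z)|^2\le4\sum_{i=0}^D\ell_i^5e^{2(D-i)\sigma},$$
and (14) completes the proof. □

### A.6 Minimax bounds

*Proof of Theorem 2.* Lemma 1, (1) and (2) give $e_m(\nu_n^{\rm GL})\le2e^{-2n\sigma}\cosh^m\sigma$ for every $\sigma>0$. Taking the infimum proves the upper bound. The Gauss–Chebyshev case is identical.

For the lower bound, assume $m\ge2n$. It suffices to find $D\le m/2$ and a polynomial $F$ of degree at most $2D$ such that:

- $F$ is non-negative on $[0,1]$ and vanishes at the nodes;
- (7) holds with a universal $B$;
- $\lambda(WF)\ge c$ and $\phi(m,D)\ge c\,\phi(m,n)$.

Indeed, $\nu(WF)=0$ whatever the weights, so (1) and Lemma 2 then give
$$2e_m(\nu)\ge\frac{\lambda(WF)}{\|WF\|_m}\ge c\,\phi(m,n).$$
The arcsine density is at least $2/\pi$ and $WF\ge0$, so the same polynomial handles that target.

*Case $m\le1000n$.* Take $D=n$, so that $t\ge1/500$. Choose a real $r=\sum_{j\le n}a_j\mathrm U_j(2z-1)$ that vanishes at the nodes and has $\sum_ja_j^2=1$. Let $F=r^2$.

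The $\mathrm U_j$ are orthonormal for $\frac2\pi\sqrt{1-x^2}\,dx$. Hence $\lambda F\ge\pi/4$, and (6) gives $\lambda(WF)\ge c$. By Cauchy–Schwarz,
$$|F(z)|\le e^{2n\sigma}\Big(\sum_{l=0}^ne^{-2l\sigma}\Big)^3\le e^{2n\sigma}\min\{n+1,\coth\sigma\}^3.$$
Since $t\ge1/500$ and $n+1\le m\le500^2mt^2$, this gives (7).

*Case $m>1000n$.* Set
$$n'=\max\{n,\lceil\sqrt m\rceil\},\qquad L=\lceil m/n'\rceil,\qquad D=n'+5L.$$
Then $L\le n'\le m/24$ and $D\le6n'\le m/4$. Take $F$ from Lemma 3 with $n'$ in place of $n$. By (6), $\lambda(WF)\ge c$.

If $\tanh\sigma\ge t/2=D/m$, then $L\sigma\ge1$. Grouping the sum in Lemma 3 into runs of $L$ terms gives
$$|F(z)|\le Ce^{2D\sigma}\sum_{j\ge0}(2+j)^{10}e^{-2j}\le Ce^{2D\sigma}.$$
For every $z$ we also have $|F(z)|\le C(1+D/L)^{11}e^{2D\sigma}$, and $D/L\le D^2/m\le mt^2$. So (7) holds.

Finally, $D^2-n^2\le35Ln'+4m\le74m$. Since $\operatorname{artanh}x\le2x$ on $[0,1/2]$,
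$$\log\frac{\phi(m,n)}{\phi(m,D)}=\int_n^D2\operatorname{artanh}\frac{2y}m\,dy\le\frac{4(D^2-n^2)}m\le296.\qquad\square$$

*Proof of Theorem 3.* Apply Theorem 2 for each value of $N$ in Proposition 1. For the last assertion, choose $R$ so that $\mathbb E[\phi(N,n)\mathbf 1\{N\le R\}]\ge\frac12\mathbb E\,\phi(N,n)$. This choice does not depend on the design. □

### A.7 Explicit horizon dependence

*Proof of Corollary 4.* (i) Binomial thinning of $T$ gives $\Pr(N=m)=(1-q)q^m$ with $q=\tau/(1+\tau)=1/\cosh\sigma_\tau$. Let $v=\tanh\sigma_\tau$. Since $\tau\ge1$, we have $v^2=1-q^2\le3/4$, $v^2\asymp1-q$ and $v\asymp\sigma_\tau$. By (3),
$$e^{2n\sigma_\tau}\,\mathbb E\,\phi(N,n)\asymp v^2\sum_{m\ge2n}e^{-m\operatorname{kl}(2n/m,\,v)}.\tag{15}$$
Put $x=mv^2$ and $b=2nv$. By (4), $m\operatorname{kl}(2n/m,v)$ lies between $(x-b)^2/(2x)$ and $4(x-b)^2/x$.

For the upper bound, use $(x-b)^2/x\ge(\sqrt x-\sqrt b)^2$ and compare a unimodal sum with its integral. The right side of (15) is at most
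$$v^2+\int_0^\infty e^{-(\sqrt x-\sqrt b)^2/2}\,dx\le C\sqrt{1+b}.$$
For the lower bound, $(x-b)^2/x\le1$ on $[b,b+\sqrt{1+b}]$. This interval contains at least $\sqrt{1+b}/(2v^2)$ points $mv^2$, all with $m\ge2n$. So (15) has order $\sqrt{1+b}\asymp\sqrt{1+n\sigma_\tau}$.

With $y=2n\sigma_\tau$, we have shown $-\log\mathcal W_n^\star=y-\frac12\log(1+y/2)+O(1)$. The explicit function of $y$ has derivative in $[3/4,1]$, and rounding $n$ changes $y$ by $O(1)$. Inverting gives the formula for $n^\star(\delta)$.

(ii) Take $\sigma=2n/\tau\le1/4$, for which $\cosh\sigma-1\le3\sigma^2/4$. Then
$$\mathbb E\,\phi(N,n)\le e^{-2n\sigma}\,\mathbb E\cosh^N\sigma\le e^{-2n\sigma+\tau(\cosh\sigma-1)}\le e^{-n^2/\tau}.$$
With probability at least $1/2$, $T\varepsilon\ge\tau/2\ge8$. Given such a $T$, Chebyshev's inequality gives $N\ge\tau/4\ge2n$ with probability at least $1/2$. On this event, (4) yields $\phi(N,n)\ge e^{-4n^2/N}\ge e^{-16n^2/\tau}$. □

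### A.8 Stationary occupancies

*Proof of Theorem 5.* Operator norms are $1\to1$ norms on complex vectors. Let $a=\operatorname{arcosh}(1+1/(32\tau))$ and
$$G_z=\big(I+16\kappa(I-P_z^\top)\big)^{-1}.$$
By (5), $\|P_z^\top\|\le1+\varepsilon(\cosh\sigma-1)$. A Neumann series shows that $G_z$ is holomorphic near $\{\sigma\le a\}$, with
$$\|G_z\|\le\frac1{1-16\tau(\cosh\sigma-1)}.$$
This bound is $1$ on $[0,1]$, at most $8/7$ for $\sigma\le a/2$, and at most $2$ for $\sigma\le a$. Also $\mathbf 1^\top G_z=\mathbf 1^\top$.

Let $x$ have zero sum and let $\alpha\in[0,1]$. Then $y=A_\alpha^{-1}x$ has zero sum and $(I-P_\alpha^\top)y=x$. Hence
$$\|G_\alpha x\|_1=\frac{\|y-G_\alpha y\|_1}{16\kappa}\le\frac{\|x\|_1}8.$$
For $\|g\|_\infty\le1$, apply Hadamard's three-circles theorem to $g^\top G_zx$ as a function of $e^{\sigma+\mathrm i\theta}$. It gives $\|G_zx\|_1\le\sqrt{2/8}\,\|x\|_1=\frac12\|x\|_1$ for $\sigma\le a/2$.

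On this region, the series
$$\rho(z):=G_z\mu_0+\sum_{j\ge1}G_z^j(G_z\mu_0-\mu_0)=\lim_{j\to\infty}G_z^j\mu_0$$
therefore converges uniformly, with $\|\rho(z)\|_1\le8/7+15/7<4$. For $\alpha\in[0,1]$ it equals $\rho_\alpha$, because $G_\alpha^j\mu_0-\rho_\alpha=G_\alpha^j(\mu_0-\rho_\alpha)\to0$. Applying Lemma 1 to $g^\top\rho(z)$ on $\{\sigma<a/2\}$ gives $\mathcal E(\nu_n^{\rm GL})\le8e^{-na}$.

For the lower bound, take a counting instance with transition matrices $P_\alpha$, and add a restart from $\mu_0$ with probability $1-\gamma=3/\kappa$ at each step. The unique stationary law of the new chain is the discounted occupancy of the original one.

If the new augmented matrix maps $x$ to $y$, then $\mathbf 1^\top x=\mathbf 1^\top y/d$ and
$$(I-\gamma P_\alpha^\top)x=y-(\mathbf 1^\top x)\mathbf 1+(1-\gamma)(\mathbf 1^\top x)\mu_0.$$
The right side has norm at most $3\|y\|_1$, so $M_\infty\le3/(1-\gamma)=\kappa$.

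The discounted parameter is $\tau'=(\kappa/3-1)\varepsilon\ge\tau/6\ge1$. By Theorem 3 and Corollary 4, at sufficient depth every design has error at least $ce^{-2n\sigma_{\tau'}}$. Finally, $2\sigma_{\tau'}\le2\sqrt{2/\tau'}\le7/\sqrt\tau$. □

### A.9 The classical schedules

*Proof of Theorem 6.* The geometric variable $N$ satisfies $\mathbb EN=\tau$, $\mathbb EN^3\le C\tau^3$ and $\Pr(N\ge\lceil4\tau\rceil)\ge e^{-5}$. For these rules $e_0=0$, and $e_m$ is non-decreasing and at most $1$. By Proposition 1 and Jensen's inequality, it suffices to prove the rates for $e_m$ with $m$ in place of $\tau$. We need upper bounds for $m\ge1$ and lower bounds for $m\ge4$. The Gauss–Legendre row is Corollary 4.

**Random-uniform nodes.** Let $Z_k=(\nu-\lambda)b_{m,k}$ and $B_k=\max_{[0,1]}b_{m,k}$. Stirling's formula gives $B_k\le C(1+\min\{k,m-k\})^{-1/2}$. Since $\mathbb EZ_k^2\le B_k/(n(m+1))$,
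$$2\,\mathbb Ee_m\le\Big(\sum_kB_k/n\Big)^{1/2}\le Cm^{1/4}/\sqrt n.$$
For $n<\sqrt m$, Theorem 2 and (4) give $e_m\ge c$.

For $n\ge\sqrt m$ and $m/4\le k\le3m/4$, the variance of $b_{m,k}$ under $\lambda$ is
$$V_k=\frac{\binom mk^2}{(2m+1)\binom{2m}{2k}}-\frac1{(m+1)^2}\asymp m^{-3/2}.$$
Here we use Stirling's formula for large $m$ and positivity for the finitely many other cases. Thus $\mathbb EZ_k^4\le3V_k^2/n^2+B_k^2V_k/n^3\le CV_k^2/n^2$. Hölder's inequality gives
$$\mathbb E|Z_k|\ge\frac{(\mathbb EZ_k^2)^{3/2}}{(\mathbb EZ_k^4)^{1/2}}\ge\frac{c\,m^{-3/4}}{\sqrt n}.$$
Summing over these $k$ proves the lower bound.

**Equispaced rules: upper bounds.** Let $\|f\|_m\le1$ and $I_f(\xi)=\int_0^1f(\alpha)\cos(\xi\alpha)\,d\alpha$. We claim that
$$|I_f(\xi)|\le Cm/\xi^2\qquad\text{for }\xi\in\{2\pi,4\pi,\dots\}.\tag{16}$$
Deform $\int_0^1f(z)e^{\mathrm i\xi z}dz$ to the curve $z=\alpha+\mathrm iy(\alpha)$, where $y(\alpha)=1/m+\sqrt{\alpha(1-\alpha)/m}$. Join this curve to $0$ and $1$ by vertical segments. On the whole contour $|z|+|1-z|\le1+3/m$, so $|f|\le e^3$ and $|f'|\le2e^3m$. The curve contributes at most
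$$e^3\int e^{-\xi y}(d\alpha+|dy|)\le e^3\Big(\frac{8m}{\xi^2}+\frac{2e^{-\xi/m}}\xi\Big)\le\frac{Cm}{\xi^2}.$$
The segment at $j\in\{0,1\}$ contributes $\pm\int_0^{1/m}\operatorname{Im}f(j+\mathrm iy)e^{-\xi y}dy$ to the real part. Since $|\operatorname{Im}f(j+\mathrm iy)|\le2e^3my$, (16) follows.

By Poisson summation, the trapezoid and midpoint rules with $J$ cells have errors
$$2\sum_{l\ge1}I_f(2\pi lJ)\qquad\text{and}\qquad2\sum_{l\ge1}(-1)^lI_f(2\pi lJ).$$
Both are $O(m/J^2)$. The endpoint rule differs from the trapezoid rule by $|f(1)-f(0)|/(2J)\le1/J$.

Simpson's rule with $n=2J+1$ is one third of the trapezoid rule plus two thirds of the midpoint rule, so its error is also $O(m/J^2)$. Integration by parts gives
$$I_f(\xi)=\frac{f'(1)-f'(0)-I_{f''}(\xi)}{\xi^2}.$$
The boundary terms cancel in Simpson's error because $\sum_{l\ge1}(1+2(-1)^l)/l^2=0$. Applying (16) to $f''/(4m^2)$ bounds what remains by $Cm^3/J^4$.

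**Equispaced rules: lower bounds.** Each rule has spacing $h\asymp1/n$ with $h\le1$. Its nodes lie in $\frac h2\mathbb Z$ and its weights are at most $2h$. Let $c_0=2^{-15}$.

First suppose $c_0mh>1$, and put $a=\min\{1,c_0mh^2\}\ge h$. Let $A$ be the set of $k\ge0$ such that $k/m\le a$ and $k/m$ is at distance at least $h/8$ from $\frac h2\mathbb Z$. The allowed region contains at least $a/h$ intervals of length $h/4$, each with at least $mh/8$ points $k/m$. So $A$ has uniform probability at least $a/16$.

Nodes in $[0,2a]$ have total weight at most $6a$. By Chebyshev's inequality, each assigns $A$ probability at most $(2a/m)/(h/8)^2\le128c_0$. A node $\alpha>2a$ assigns it probability at most $e^{-m\alpha/8}$, by the Chernoff bound. These latter nodes contribute at most $16/m\le16c_0a$ in total. Hence
$$e_m\ge\frac a{16}-784c_0a\ge c\min\{1,m/n^2\}.$$
In this regime, that is the claimed order for all four rules.

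Now suppose $c_0mh\le1$. For the endpoint rule, $f(\alpha)=\alpha$ has error $1/(2n)$, which is the claimed order.

For the other rules, take $f=(1-\alpha)^j$ with $j=\min\{m,n+3\}$. Then $\|f\|_m\le1$, $j\ge4$, $j\asymp m$ and $jh\le5$. Let $r=2$ for midpoint and trapezoid, and $r=4$ for Simpson. The classical Peano formulas (Davis & Rabinowitz, 2007) give the error as
$$\pm h^r\int_0^1\mathsf k(\alpha/h)f^{(r)}(\alpha)\,d\alpha,$$
where $\mathsf k$ is a continuous periodic function that depends only on the rule and is positive except at isolated points.

We have $f^{(r)}\ge0$ on $[0,1]$, and $f^{(r)}\ge cj^r$ on $[0,1/(2j)]$. The latter interval has length at least $h/10$, so $\mathsf k(\alpha/h)$ has average at least $c$ on it. Therefore $e_m\ge ch^rj^{r-1}\ge cm^{r-1}/n^r$, as required. □
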